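# Performance Limits of Stochastic Sub-Gradient Learning: Existence of the Steady State and the Time Needed to Reach It

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a constant step-size $\mu$, stochastic sub-gradient learning is known to enter a small neighborhood of the minimizer at a linear rate. This work asks whether it then has a steady state, and how long it takes to get there. The available ergodic theory needs a continuous update or noise with a density, and an SVM trained on a data set offers neither. We remove both requirements for losses that are quadratic plus piecewise linear, including SVM, LASSO, and total-variation denoising. For every bounded data distribution and almost every value of one problem parameter, the law of the iterates converges exponentially to a periodic regime, and there are finitely many ergodic steady states. For the SVM the steady state is unique. For small $\mu$ and non-constant data, any two SVM runs on the same samples merge exponentially fast, and the iterate attains $O(\mu)$ excess risk without smoothing. The time needed can nevertheless be far longer than $1/\mu$. On generic data sets with many margin violators, the mean risk settles in $O(\mu^{-1}\log\mu^{-1})$ iterations, while a single run remembers its initialization for at least nearly $\mu^{-2}$ iterations. On integer data, even the mean risk can oscillate for longer than any power of $1/\mu$.

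**Index Terms.** Sub-gradient, constant step-size, steady state, geometric ergodicity, piecewise contraction, SVM, LASSO, total variation.

## I. Introduction

Sub-gradient recursions with a constant step-size are a basic tool for learning from streaming data with non-differentiable costs. Ying and Sayed [1] studied them under conditions that hold for SVM, LASSO, and total-variation problems. They proved that the excess risk of an exponentially smoothed iterate is at most $O(\alpha^i)+O(\mu)$, with $\alpha=1-\Theta(\mu)$, and they interpreted this as linear convergence to a steady-state regime.

Such a bound confines the iterates. It leaves open whether their distribution converges, whether the limit depends on the initialization, and whether $\alpha$ is the rate at which the initialization is forgotten.

### A. The Significance of the Steady State

There are three reasons to settle these questions. First, adaptive algorithms are compared through their limiting excess risk and mean-square deviation [2], and these limits need to exist. Second, a learner that is meant to track must forget its past, so the length of its memory is a design quantity. Third, statistical inference from a constant step-size run rests on a law of large numbers and a central limit theorem for the iterates.

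The obstacle is that the update is discontinuous. Two nearby iterates on opposite sides of a kink are thrown a distance of order $\mu$ apart. When the data are discrete, the noise does not smooth out these jumps.

### B. Contributions and Relation to Prior Literature

Ergodic theorems for constant step-size learning follow two main routes. One uses contraction or monotonicity of a continuous update. It covers smooth losses [3]–[5] and non-differentiable but Lipschitz operators [6]. The other uses a minorization condition, supplied by noise with a density [7], [8]. A scalar quantile recursion has also been treated by confining it to a lattice [9]. To our knowledge, neither existence nor uniqueness of a steady state was known for the regularized SVM recursion on a finite data set.

Our first contribution is an ergodic theorem that asks for no regularity of the data distribution beyond boundedness (Theorem 1). It also identifies the role of the rate $1-\Theta(\mu)$: this rate governs all but finitely many modes of the recursion.

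The second contribution is that the SVM has exactly one steady state, and that for small step-sizes all runs on the same data merge (Theorem 2). It follows that smoothing is unnecessary in the limit (Corollary 1). For general problems at a finite horizon, the last iterate is known to be worse than an average [10].

The third contribution is to show that the remaining modes can be very slow (Theorem 3 and Example 5). Worst-case instability of sub-gradient methods in high dimension is known [11]. The effect found here occurs for a fixed generic problem, even in one dimension.

Several ideas come from deterministic dynamics. The counting of itineraries follows Buzzi [12]. Moving the discontinuities so that they miss a thin attractor is the method used in [13]–[15] to prove asymptotic periodicity. The inequality behind our spectral analysis is of Doeblin–Fortet type [16], with a separation time in the spirit of [17]. Deducing uniqueness from an accessible point of continuity is familiar from asymptotic coupling [18]. The SVM with one repeated sample is the leaky sigma-delta modulator, whose limit cycles and mode locking are classical [19].

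*Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb I[\cdot]$ for an indicator, $\mathbf 1$ for the all-ones vector, and $e_j$ for a coordinate vector. The 1-Wasserstein distance is $W_1$, and $\pi(\varphi)=\int\varphi\,d\pi$. A prime marks a second run of a recursion. The positive constants $C$ and $c$ may change from line to line.

## II. Problem Formulation

### A. Stochastic Sub-Gradient Algorithm

Let $J(w)=\mathbb E\,Q(w;x)$ be a strongly convex risk on $\mathbb R^M$ with minimizer $w^\star$. Given independent, identically distributed samples $x_i$, the algorithm is

$$w_i=w_{i-1}-\mu\,\widehat g(w_{i-1};x_i),\qquad \widehat g(w;x)\in\partial Q(w;x).\tag{1}$$

We take $Q(\cdot\,;x)$ to be quadratic plus piecewise linear, so its kinks lie on finitely many hyperplanes. As in [1], one sub-gradient selection is fixed in advance. For the piecewise linear part, it depends only on the position of $w$ relative to these hyperplanes. After an affine change of variable, (1) has the form

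$$u_i=A_iu_{i-1}+q_i(\sigma_i),\qquad \sigma_i=\Big(\operatorname{sgn}\big(n_{i,l}^{\mathsf T}u_{i-1}-d_{i,l}-t\big)\Big)_{l=1}^r\in\{-1,0,1\}^r.\tag{2}$$

We identify $x_i$ with the finite list of coefficients $(A_i,q_i(\cdot),n_{i,l},d_{i,l})$. Two features of (2) are essential. The matrix $A_i$ does not depend on the branch $\sigma_i$. The scalar parameter $t$ moves the kinks and appears nowhere else.

### B. Examples: SVM, LASSO, and Total Variation

**Example 1 (SVM problem).** Let $a=\gamma h$ be the label times the feature vector, and let $J(w)=\frac\rho2\|w\|^2+\mathbb E\max\{0,1-a^{\mathsf T}w\}$. The algorithm is

$$w_i=(1-\mu\rho)w_{i-1}+\mu a_i\,\mathbb I[a_i^{\mathsf T}w_{i-1}\le1].\tag{3}$$

With $u=\rho w$, $\nu=\mu\rho$, and $\lambda=1-\nu$, it becomes

$$u_i=\lambda u_{i-1}+\nu a_i\,\mathbb I[a_i^{\mathsf T}u_{i-1}\le\rho].\tag{4}$$

For fixed $\nu$, this is (2) with $t=\rho$. $\square$

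**Example 2 (LASSO problem).** Take the squared loss with regressor $h$, response $\gamma-t\,h^{\mathsf T}\mathbf 1$, and penalty $\delta\|w\|_1$. For $u=w+t\mathbf 1$,

$$u_i=(I-\mu h_ih_i^{\mathsf T})u_{i-1}+\mu\gamma_ih_i-\mu\delta\operatorname{sgn}(u_{i-1}-t\mathbf 1).$$

On a finite data set, our results for almost every $t$ therefore hold for almost every vector of responses. $\square$

**Example 3 (Image denoising problem).** Let $D$ take differences of neighboring pixels, and let $v$ be an image for which no entry of $Dv$ vanishes. Take the noisy image to be $y-tv$ and the penalty to be $\delta\|Dw\|_1$. For $u=w+tv$,

$$u_i=(1-\mu)u_{i-1}+\mu y_i-\mu\delta D^{\mathsf T}\operatorname{sgn}(Du_{i-1}-tDv).$$

Rescaling each argument of the sign function gives (2). $\square$

## III. Modeling Conditions

We let $t$ range over a compact interval $\mathcal I$.

**Assumption 1 (Bounded data and iterates).** The samples are independent, identically distributed, and bounded. For every $t\in\mathcal I$, each update maps a fixed set $\mathcal B$ into itself, where $\mathcal B$ is a closed ball or a product of closed balls. $\blacksquare$

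**Assumption 2 (Stable linear part).** We have $\|A_i\|\le1$, and the products $\Phi_k=A_k\cdots A_1$ satisfy $\mathbb E\|\Phi_k\|\le C\lambda^k$ for some $\lambda\in(0,1)$. $\blacksquare$

The samples may be continuous, discrete, of mixed type, or constant.

**Example 4 (Verification).** For the SVM with $0<\nu<1$, we have $A_i=\lambda I$, and every centered ball of radius at least $\bar a=\sup\|a\|$ is invariant. Denoising with $0<\mu<1$ is handled in the same way.

For the LASSO, suppose that $R_h=\mathbb E\,hh^{\mathsf T}$ is positive definite and $\mu\|h\|^2\le\frac12$. Then $\mathbb EA_i^2\preceq I-\mu R_h$, so $\mathbb E\|\Phi_k\|^2\le M(1-\mu\lambda_{\min}(R_h))^k$. Let $e$ be the residual and view the loss as a function of $u$. The inequalities $\widehat g^{\mathsf T}u\ge Q(u)-Q(0)$ and $\|\widehat g\|^2\le2\|h\|^2e^2+2\delta^2M$ give

$$\|u_i\|^2\le\|u_{i-1}\|^2-2\mu\delta\|u_{i-1}\|+C.$$

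Hence all large centered balls are invariant. $\square$

## IV. Performance Analysis

### A. A Useful Bound

We first show that, after many iterations, no initial condition is likely to lead close to a kink. Put

$$C_0=1+\sup\|n_{i,l}\|\operatorname{diam}\mathcal B,\qquad \varepsilon_k=C_0\big(\|\Phi_k\|+\lambda^k\big).$$

Let $\mathcal E_k(t)$ be the event that

$$|n_{k+1,l}^{\mathsf T}u_k-d_{k+1,l}-t|\le\varepsilon_k\quad\text{for some } l\text{ and some }u_0\in\mathcal B.\tag{5}$$

This condition is semialgebraic in the samples and $t$, so it is measurable. Call $t$ *regular* if $\mathbb P(\mathcal E_k(t))=O(\beta^k)$ for every $\beta>\lambda$.

**Lemma 1 (Avoidance of kinks).** Under Assumptions 1–2, almost every $t\in\mathcal I$ is regular.

*Proof.* Fix the samples. The *itinerary* of $(u_0,t)$ is the sequence $(\sigma_1,\sigma_2,\dots)$. Let $N_k$ be the number of itineraries of length $k$ that occur on $\mathcal B\times\mathcal I$. By (2),

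$$u_k=\Phi_ku_0+(\text{a vector determined by the samples and }\sigma_1,\dots,\sigma_k).\tag{6}$$

Consider a block of $m$ samples. By (6), the itinerary is determined by comparing each of the $rm$ linear forms

$$(u_0,t)\mapsto n_{i,l}^{\mathsf T}\Phi_{i-1}u_0-t$$

with finitely many thresholds. There is thus a number $\delta_*>0$, depending on the block, such that on a set of diameter less than $\delta_*$ the range of each form spans at most one of its thresholds. Now $rm$ affine functions on $\mathbb R^{M+1}$ have at most $(2rm+1)^{M+1}$ sign patterns. So a set of diameter at most $\delta$ produces at most $N^\delta$ itineraries in the block, where

$$N^\delta=(2rm+1)^{M+1}\ \text{ if }\delta<\delta_*,\qquad N^\delta=3^{rm}\ \text{ otherwise}.$$

Fix $\lambda<\beta_0<\beta$. Bounded convergence and Assumption 2 give

$$\lim_{\delta\to0}\mathbb E\big[N^\delta(\|\Phi_m\|+\lambda^m)\big]\le C(2rm+1)^{M+1}\lambda^m.$$

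Choose $m$, and then $\delta$, so that the expectation is less than $\beta_0^m$.

Cover $\mathcal B\times\mathcal I$ by finitely many sets of diameter at most $\delta$. On points that share an itinerary, the map $(u_0,t)\mapsto(u_m,t)$ does not increase distances. The count can therefore be repeated block by block, and $N_k$ is at most a constant times the product of the numbers $N^\delta$ over the complete blocks. These blocks are independent, so

$$\mathbb E[N_k\varepsilon_k]\le C\beta_0^k.$$

For each itinerary, (6) places $u_k$ in a translate of $\Phi_k\mathcal B$ that does not depend on $t$. The values of $t$ satisfying (5) consequently have measure at most $3rN_k\varepsilon_k$. By Fubini's theorem,

$$\int_{\mathcal I}\sum_k\beta^{-k}\,\mathbb P(\mathcal E_k(t))\,dt<\infty.$$

Apply this to a sequence of values $\beta\downarrow\lambda$. $\blacksquare$

### B. Stability and Convergence

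**Theorem 1 (Existence of the steady state).** Let Assumptions 1–2 hold and let $t$ be regular.

(a) Almost surely, $\mathcal B$ splits into finitely many classes such that runs started in the same class satisfy $u_i-u_i'=\Phi_i(u_0-u_0')$ for all $i$.

(b) For every $\beta\in(\lambda,1)$ there is a finite set $Z\subset\{z\in\mathbb C:\beta\le|z|\le1\}$ with the following property. For every Lipschitz $\varphi$ and every $u_0\in\mathcal B$, there are polynomials $R_z$ such that

$$\mathbb E\,\varphi(u_i)=\sum_{z\in Z}R_z(i)\,z^i+O(\beta^i).\tag{7}$$

(c) There are an integer $p\ge1$ and constants $C$ and $\kappa<1$ such that, for every $u_0\in\mathcal B$,

$$W_1\big(\operatorname{law}(u_i),\,\pi_{i\bmod p}\big)\le C\kappa^i.\tag{8}$$

The laws $\pi_0,\dots,\pi_{p-1}$ may depend on $u_0$. The recursion permutes them cyclically, so their average is invariant. There are only finitely many ergodic invariant laws on $\mathcal B$.

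*Proof.* Drive two runs from $u$ and $u'$ by the same samples, and let $S$ be the first iteration at which their branches differ. If $S=k+1$, then $u_k-u_k'=\Phi_k(u-u')$ and a kink meets the segment between the two points. Hence

$$\{S=k+1\}\subset\mathcal E_k(t)\quad\text{for all }u,u'\in\mathcal B.\tag{9}$$

Almost surely, only finitely many of the events $\mathcal E_k(t)$ occur. The partition of $\mathcal B$ by itineraries then stops being refined, which proves (a).

*Step 1: A function space.* The operator $P\varphi(u)=\mathbb E[\varphi(u_1)\mid u_0=u]$ need not preserve continuity. We construct a space that it does preserve. Fix $\beta\in(\lambda,1)$ and set

$$\Delta(u,u')=\|u-u'\|+\mathbb E\big[\beta^{-S}\,\mathbb I[S<\infty]\big],\qquad [\varphi]=\sup_{u\ne u'}\frac{|\varphi(u)-\varphi(u')|}{\Delta(u,u')}.$$

We do not need a triangle inequality for $\Delta$. By (9) and regularity,

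$$\sup_{u,u'}\ \mathbb E\big[\beta^{-S}\,\mathbb I[m<S<\infty]\big]\longrightarrow0\quad\text{as }m\to\infty.\tag{10}$$

Let $\mathcal L$ be the Banach space of complex Borel functions on $\mathcal B$ with finite norm $\|\varphi\|_\infty+[\varphi]$. It contains the Lipschitz functions and is closed under products.

By the Markov property and Assumption 2,

$$\mathbb E\big[\Delta(u_k,u_k')\,\mathbb I[S>k]\big]\le C\lambda^k\|u-u'\|+\beta^k\,\mathbb E\big[\beta^{-S}\,\mathbb I[k<S<\infty]\big]\le C\beta^k\Delta(u,u').$$

Since also $\mathbb P(S\le k)\le\Delta(u,u')$, we obtain

$$[P^k\varphi]\le C\beta^k[\varphi]+2\|\varphi\|_\infty.\tag{11}$$

*Step 2: Compactness.* Fix an itinerary of length $m$. The sets of samples $(x_1,\dots,x_m)$ that produce it from $u$ form a semialgebraic family indexed by $u$. Such a family is a Vapnik–Chervonenkis class, so it is totally bounded in $L^1$ of any probability measure [20]. There are finitely many itineraries of length $m$. Thus $\mathcal B$ is totally bounded for the pseudometric $\mathbb P(S\le m)$.

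Together with (10), this shows that for every $\epsilon>0$ the set $\mathcal B$ splits into finitely many parts within which $\Delta<\epsilon$. The unit ball of $\mathcal L$ is therefore totally bounded for $\|\cdot\|_\infty$.

*Step 3: The spectrum.* Hennion's theorem [21] applies to a bounded operator $P$ that maps the unit ball to a set totally bounded in a second norm $|\cdot|$. It states that if $\|P^k\varphi\|\le C\beta^k\|\varphi\|+C_k|\varphi|$ for all $k$, then the essential spectral radius of $P$ is at most $\beta$.

By Steps 1 and 2, the spectrum of $P$ outside any disc of radius larger than $\beta$ consists of finitely many eigenvalues of finite multiplicity. By (11), the powers of $P$ are bounded, so all eigenvalues have modulus at most one and those of modulus one are semisimple. Since $\beta>\lambda$ was arbitrary, spectral decomposition proves (b).

Suppose that $P\varphi=z\varphi$ with $|z|=1=\|\varphi\|_\infty$. For a run from $u$,

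$$\mathbb E\,|z^{-k}\varphi(u_k)-\varphi(u)|^2\le1-|\varphi(u)|^2.$$

Fix $j\ge1$ and take $|\varphi(u)|$ close to one. Then $z^{-jk}P^k(\varphi^j)(u)$ stays close to $\varphi(u)^j$ for all $k$, so its Cesàro means do not tend to zero. This forces $z^j$ to be an eigenvalue. There are finitely many eigenvalues of modulus one, so $z$ is a root of unity.

Consequently, for some $p$, the operators $P^{pk}$ converge exponentially in norm to a projection $\Pi$ of finite rank.

*Step 4: The limit laws.* By Kantorovich duality, $W_1(\operatorname{law}(u_{i+p}),\operatorname{law}(u_i))\le C\kappa^i$. This gives limit laws $\pi_s$ satisfying (8).

For $i\ge k$, apply (5) to the last $k$ iterations. The probability that $|n_{i+1,l}^{\mathsf T}u_i-d_{i+1,l}-t|<\lambda^k$ for some $l$ is at most $C\beta^k$. This is an open condition on the iterate and the sample, so the bound passes to the limit law. Letting $k\to\infty$ shows that a point drawn from $\pi_s$ almost surely misses the kinks of a fresh sample.

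For continuous $\varphi$, the function $P\varphi$ is then continuous $\pi_s$-almost everywhere. Passing to the limit gives $\pi_s(P\varphi)=\pi_{s+1}(\varphi)$, with indices modulo $p$.

Finally, every invariant law satisfies $\pi(\varphi)=\pi(\Pi\varphi)$ on $\mathcal L$, so the invariant laws span a finite-dimensional space. Distinct ergodic laws are mutually singular, hence linearly independent. $\blacksquare$

**Remark #1.** Some values of $t$ must be excluded. Every orbit of $u\mapsto\lambda u+(1-\lambda)\mathbb I[u<1]$ converges to $1$, which is not a fixed point. This recursion has no invariant law. $\blacksquare$

Call $u$ *clear* if the run from $u$ almost surely never lands on a kink of the next sample.

**Lemma 2 (Points of continuity).** A given point $u$ is clear for all but countably many $t$. If $t$ is regular, every $\varphi\in\mathcal L$ is continuous at clear points, and almost every point is clear under any invariant law.

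*Proof.* By (6), landing on a kink requires $t$ to equal one of countably many random variables that do not depend on $t$. Each has countably many atoms, which proves the first claim. If $u$ is clear, then $\mathbb P(S\le m)\to0$ as $u'\to u$, for each $m$. Hence $\Delta(u,u')\to0$ by (10). A stationary run lands on a kink at a given time with probability at most $\inf_k\mathbb P(\mathcal E_k(t))=0$. $\blacksquare$

### C. Uniqueness and Loss of Memory

**Theorem 2 (SVM steady state).** Let $a$ have any bounded distribution, and fix $\nu\in(0,1)$. For almost every $\rho>0$, recursion (3) with $\mu=\nu/\rho$ has the following properties.

(a) It has exactly one invariant law $\pi$.

(b) Suppose that $a$ is not constant and $\nu<\nu_0$, where $\nu_0>0$ depends only on $\rho$ and the distribution of $a$. For every bounded set of initial conditions, there are $C$ and $\kappa<1$ such that runs on the same samples satisfy

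$$\mathbb E\|w_i-w_i'\|\le C\kappa^i,\qquad W_1(\operatorname{law}(w_i),\pi)\le C\kappa^i.\tag{12}$$

By Fubini's theorem, for almost every $\rho$, part (a) holds for almost every $\mu<1/\rho$ and part (b) for almost every small $\mu$.

*Proof.* We work with (4). All its invariant laws are supported in the ball of radius $\bar a$. Fix points $a,b$ in the support of the data with $\|b\|\le\|a\|$, taking $a\ne b$ for part (b). Let $\mathcal X$ be the set of fixed points of finite compositions of the maps $u\mapsto\lambda u+\nu v$, with $v\in\{0,a,b\}$. This set is countable and does not depend on $\rho$.

By Lemmas 1–2, after discarding a null set of $\rho$ we may assume that:

- $\rho$ is regular for (4), for the recursion followed by a pair of runs, and for the recursion with the constant sample $a$, on all balls of integer radius at least $\bar a$;
- every $x\in\mathcal X$ is clear and satisfies $a^{\mathsf T}x\ne\rho$.

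A *generalized run* is one that may take either branch when it lands on a kink. We use three facts, each of which also holds for pairs of runs.

*Fact 1.* Let $\pi$ be invariant, let $u\in\operatorname{supp}\pi$, and take a sample in the support of the data. Then some generalized successor of $u$ lies in $\operatorname{supp}\pi$. Otherwise, all nearby states and samples would lead into a $\pi$-null set, contradicting invariance.

*Fact 2.* Suppose that a run with samples in $\{a,b\}$ eventually keeps a fixed distance from the kink of each sample used. Choose late times $i<j$ with $\|u_i-u_j\|\le\epsilon$, and repeat forever the samples used between them. Along the same branches, the repeated passes stay within $\epsilon/\nu$ of the first one. For small $\epsilon$, these are therefore the branches actually taken, and the new run converges to a cycle in $\mathcal X$ that misses the kinks.

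*Fact 3.* For $\varphi\in\mathcal L$, the limit $\bar\varphi=\lim_k\frac1k\sum_{i<k}P^i\varphi$ exists in $\mathcal L$, by Step 3 above. If $\pi$ is ergodic, then $\bar\varphi=\pi(\varphi)$ holds $\pi$-almost everywhere. By Lemma 2, $\pi(\varphi)=\bar\varphi(x)$ at every clear point $x\in\operatorname{supp}\pi$.

*Part (a).* We show that all generalized runs with the constant sample $a$ converge to the same cycle in $\mathcal X$. If $\|a\|^2<\rho$, they converge to $a$.

Otherwise put $\tau=\rho/\|a\|^2$, which is less than one because $a\in\mathcal X$. The component of $u$ orthogonal to $a$ tends to zero. The coordinate $y=a^{\mathsf T}u/\|a\|^2$ follows

$$y\mapsto\lambda y+\nu\,\mathbb I[y\le\tau].$$

It can equal $\tau$ at most once, because $\tau a\notin\mathcal X$. For a constant sample the events $\mathcal E_k$ have probability zero or one, so one of them fails. Every run thus eventually keeps a fixed distance from $\tau$, and it converges to a cycle by Fact 2.

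Each cycle has a point above $\tau$, since otherwise it would be the fixed point $1$. Let $y_+$ be its smallest such point. Each image of $(\tau,y_+]$ is an interval of smaller length whose right endpoint is on the cycle. By minimality of $y_+$, no image is cut by $\tau$, so the cycle attracts $(\tau,y_+]$. Any two cycles therefore attract a common point and coincide.

By Fact 1, this cycle lies in the support of every invariant law. By Fact 3, all ergodic laws agree on Lipschitz functions. Existence follows from Theorem 1.

*Part (b).* Appendix A shows that, for small $\nu$ and all but countably many $\rho$, any two generalized runs can be steered with samples from $\{a,b\}$ so that they eventually take the same branches and keep a fixed distance from the kinks. By Facts 1 and 2, the support of every ergodic law of the pair contains a point $(x,x)$ with $x\in\mathcal X$.

For $\varphi(u,u')=\|u-u'\|$ we have $\bar\varphi(x,x)=0$. Fact 3 then shows that every invariant law of the pair is concentrated on the diagonal. So are the limit laws in (8) for the pair, since their average is invariant. This proves the first bound in (12). The second follows by drawing $w_0'$ from $\pi$. $\blacksquare$

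**Remark #2.** Part (b) needs a restriction on $\nu$. Suppose that $\lambda\bar a^2<\rho<\nu\,a^{\mathsf T}b-\lambda\bar a^2$ for all samples $a,b$. In the ball of radius $\bar a$, the indicator in (4) then alternates between zero and one forever. $\blacksquare$

**Corollary 1 (Performance without smoothing).** In the setting of Theorem 2(a), let $R_h=\mathbb E\,hh^{\mathsf T}$. Then

$$\pi(J)-J(w^\star)\le\frac{\mu\operatorname{Tr}(R_h)}{2(1-\mu\rho)}.\tag{13}$$

For every $w_0$ and every real Lipschitz $\varphi$, the average $\frac1k\sum_{i<k}\varphi(w_i)$ converges almost surely to $\pi(\varphi)$. Its error, multiplied by $\sqrt k$, has a centered Gaussian limit, possibly degenerate. In the setting of Theorem 2(b), $\mathbb EJ(w_i)=\pi(J)+O(\kappa^i)$.

*Proof.* Stationarity of $\mathbb E\|w-w^\star\|^2$ and convexity give $\pi(J)-J(w^\star)\le\frac\mu2\mathbb E\|\widehat g\|^2$. Stationarity of $\mathbb E\|u\|^2$ gives $2\,\mathbb E\,u^{\mathsf T}\widehat g=\nu\,\mathbb E\|\widehat g\|^2$. Since $u-\widehat g$ equals $a$ or $0$,

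$$\operatorname{Tr}(R_h)\ge\mathbb E\|u-\widehat g\|^2=\mathbb E\|u\|^2+(1-\nu)\,\mathbb E\|\widehat g\|^2.$$

This proves (13).

By (8) and uniqueness, the time-averaged laws converge weakly to $\pi$. Lemma 2 then gives $\bar\varphi\equiv\pi(\varphi)$ for all $\varphi\in\mathcal L$. The isolated eigenvalue $1$ is therefore simple, and $\varphi-\pi(\varphi)=\psi-P\psi$ for some $\psi\in\mathcal L$. Up to a bounded term, the centered sum is a martingale with bounded increments, which gives the strong law. Applying that law to the conditional variance $P(\psi^2)-(P\psi)^2\in\mathcal L$ verifies the hypothesis of the martingale central limit theorem.

The last assertion follows from (12), because $J$ is Lipschitz on bounded sets. $\blacksquare$

### D. Two Time Scales

We now fix $\rho$ and a finite data set, and let $\mu\to0$. In this subsection $a_j$ denotes the $j$-th data point, which is drawn with probability $p_j>0$. Define the margin set and the set of violators by

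$$E=\{j:a_j^{\mathsf T}w^\star=1\},\qquad V=\{j:a_j^{\mathsf T}w^\star<1\}.$$

Let $m=|E|$, let $H$ have rows $a_j^{\mathsf T}$ for $j\in E$, and put $G=HH^{\mathsf T}$ and $v_j=G^{-1}Ha_j$.

**Assumption 3 (Generic data set).**

(i) We have $m\ge1$, the rows of $H$ are independent, and $\rho w^\star=\sum_{j\in V}p_ja_j+\sum_{j\in E}p_j\theta_ja_j$ with $0<\theta_j<1$.

(ii) For each $j\in E$ there are $l,l'\in V$ such that $(a_j^{\mathsf T}a_l-\rho)/(a_j^{\mathsf T}a_{l'}-\rho)$ is negative and irrational.

(iii) For some $\zeta\in(0,\frac16)$ and all nonzero $\ell\in\mathbb Z^m$,

$$\max_{j,l\in V}\operatorname{dist}\big(\ell^{\mathsf T}(v_j-v_l),\mathbb Z\big)\ge c\|\ell\|^{-\zeta}.\qquad\blacksquare$$

Condition (i) and the sign requirement in (ii) persist under small changes of the data. They hold, for instance, when $\rho=\frac14$, the point $1$ has probability $\frac12$, and the other points are split evenly near $\pm\frac12$.

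Within this open set of data, irrationality holds almost everywhere. So does the inequality in (iii), for every $\zeta>m/(|V|-1)$, by the Borel–Cantelli lemma and the convergence of $\sum_\ell\|\ell\|^{-\zeta(|V|-1)}$. Thus $\zeta$ is small whenever the number of violators is much larger than the dimension.

**Theorem 3 (Fast risk, long memory).** Under Assumption 3, the following hold for all small $\mu$.

(a) For initial conditions in a fixed bounded set and all $i,k\ge C\mu^{-1}\log\mu^{-1}$,

$$|\mathbb EJ(w_i)-\mathbb EJ(w_k')|\le\mu^{2-6\zeta}.\tag{14}$$

(b) Let $w_0=w^\star$ and $w_0'=w^\star+\mu a_j/2$ for some $j\in E$, and drive both runs by the same samples. Then

$$\mathbb P\big(\|w_i-w_i'\|\ge c\mu\ \text{ for all }i\le\mu^{-2+6\zeta}\big)\longrightarrow1\quad\text{as }\mu\to0.\tag{15}$$

*Proof.* Call a quantity *negligible* if it is smaller than every power of $\nu$.

*Step 1: Localization.* The variable $\|u_i-\rho w^\star\|^2$ has increments $O(\nu)$. By strong convexity, its conditional drift is at most $-2\nu\|u_i-\rho w^\star\|^2+C\nu^2$. For a small constant $c$, the function $\exp(c\|u-\rho w^\star\|^2/\nu)$ therefore contracts in mean outside any prescribed ball about $\rho w^\star$, as in [22].

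It follows that $w_i$ lies outside a fixed neighborhood of $w^\star$ with probability at most $e^{-c/\nu}$ once $i\ge C/\nu$. For the initial conditions in (b), this holds for all $i$. Over polynomially many iterations we may thus assume, with negligible error, that only the samples in $E$ change branch.

*Step 2: The local recursion.* Put $z=G^{-1}H(w-w^\star)/\mu$. When sample $j$ is drawn,

$$z_i=\lambda z_{i-1}-\rho G^{-1}\mathbf 1+\begin{cases}e_j\,\mathbb I[(Gz_{i-1})_j\le0],&j\in E,\\ v_j,&j\in V,\\0,&\text{otherwise.}\end{cases}\tag{16}$$

We use (16) to define a Markov chain on all of $\mathbb R^m$. The component $w^\perp$ of $w-w^\star$ in the kernel of $H$ follows an affine recursion with factor $\lambda$ and no branching. By condition (i), near $w^\star$,

$$J(w)-J(w^\star)=\frac\rho2\|w^\perp\|^2+\frac{\rho\mu^2}2|z|^2+\mu\sum_{j\in E}p_j\Big(\theta_j(Gz)_j+\max\{0,-(Gz)_j\}\Big),\tag{17}$$

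where $|z|^2=z^{\mathsf T}Gz$.

Given $z_{i-1}=z$, the bounded vector $\xi=z_i-\lambda z$ has mean $\sum_{j\in E}p_j(\mathbb I[(Gz)_j\le0]-\theta_j)e_j$. Hence $z^{\mathsf T}G\,\mathbb E\xi\le-c|z|$. Since $|\lambda z+\xi|\le|z|+z^{\mathsf T}G\xi/|z|+C/|z|$, there are $c_1,c_2>0$ such that

$$\mathbb E\big[e^{c_1|z_i|}\mid z_{i-1}\big]\le e^{-c_2}e^{c_1|z_{i-1}|}+C.\tag{18}$$

This holds uniformly for small $\nu$, including $\nu=0$.

Put $R=\lceil\log^2\nu^{-1}\rceil$, $L=\lceil\nu^{-5\zeta}\rceil$, and $K=L+R^2$. Appendix B proves that

$$W_1\big(\operatorname{law}(z_K),\operatorname{law}(z_K')\big)\le\nu LR^{C}\qquad\text{whenever }|z_0|,|z_0'|\le R.\tag{19}$$

*Step 3: Part (a).* By the Markov property, it suffices to take $i=k=\lceil C\nu^{-1}\log\nu^{-1}\rceil$ and arbitrary starting points in an invariant ball. We compare the three terms of (17).

The means of the first term differ by $O(\nu^2)$, by contraction of $w^\perp$. When localization begins, $|z|=O(1/\nu)$, so (18) gives $\mathbb Ee^{c_1|z|}\le C$ from time $k-K$ on. The second term thus has mean $O(\nu^2)$. The third term is $\mu$ times a Lipschitz function of $z$. Applying (19) to the last $K$ iterations shows that its means differ by $O(\nu^2LR^C)$. This proves (14).

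*Step 4: Part (b).* Let $\omega_i=z_i-z_i'$. Since the runs see the same samples, their branch terms in (16) differ by an integer vector. Therefore

$$\omega_k\equiv-\tfrac12e_j-\nu\sum_{i<k}\omega_i\pmod{\mathbb Z^m}.\tag{20}$$

Let $\mathcal F_i$ be generated by the first $i$ samples. By (18) and (19),

$$\mathbb E\|\omega_i\|^2\le C,\qquad \mathbb E\big\|\mathbb E[\omega_i\mid\mathcal F_{i-K}]\big\|\le2\nu LR^C\quad(i\ge K).$$

Within each residue class of $i$ modulo $K$, the vectors $\omega_i-\mathbb E[\omega_i\mid\mathcal F_{i-K}]$ are martingale differences. Applying Doob's inequality to each class gives

$$\mathbb E\max_{k\le n}\ \nu\Big\|\sum_{i<k}\omega_i\Big\|\le C\nu\big(K+\sqrt{nK}+n\nu LR^C\big).$$

For $n=\mu^{-2+6\zeta}$, the right side tends to zero. By (20), with probability tending to one, $\|\omega_k\|\ge\frac14$ for all $k\le n$. This proves (15). $\blacksquare$

### E. Interpretation of Results

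1. The steady-state regime invoked in [1] exists for almost every parameter value, and it is approached exponentially fast. For the SVM it is unique.

2. Under Assumption 3, the time scale $1/\mu$ correctly describes the mean risk, up to a logarithm. It fails to describe individual runs: (15) excludes every bound of the form $\mathbb E\|w_i-w_i'\|\le\mu^{-C}(1-c\mu)^i$. In comparison, the stochastic proximal update contracts any two runs by the factor $(1+\mu\rho)^{-1}$ at each step.

3. These two facts have a common cause. By (20), only the accumulated difference between two runs can erase their fractional offset. Once the runs have nearly the same distribution, that difference nearly averages to zero.

4. Some questions remain open. The constants in (8) and (12) are not explicit, we have not shown that the exponent in (15) is sharp, and uniqueness is proved only for the SVM.

## V. Applications

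**Example 5 (SVM with integer data).** Without Assumption 3, conclusion (14) can fail for a very long time. Let $M=1$, and let $a=1$ with probability $\frac34$ and $a=2$ otherwise. Take $\rho=\frac12+\nu s$ with $s\in[\frac18,\frac14]$, so that $w^\star=1$. These values of $\rho$ fill an interval, so the example is not confined to an exceptional null set. Put $\bar\phi=\frac12-s$ and $w_0=1+\mu\bar\phi$. We claim that, for small $\mu$,

$$\mathbb EJ(w_i)-\mathbb EJ(w_{i-1})\ge\frac\mu{20}\qquad\text{for all even }i\text{ with }C\le i\le\exp(c\mu^{-1/3}).\tag{21}$$

While $w>\frac12$, the variable $z=(w-1)/\mu$ can be written as $z_i=\phi_i-n_i/2$, where $n_0=0$, $\phi_0=\bar\phi$, and

$$n_i=n_{i-1}+1-2\,\mathbb I[a_i=1,\ z_{i-1}\le0],\qquad \phi_i-\bar\phi=\lambda(\phi_{i-1}-\bar\phi)+\tfrac\nu2(n_{i-1}-1).$$

While $0<\phi<\frac12$, the condition $z\le0$ means $n\ge1$. Then $n_i$ is a reflected random walk. It moves from $0$ to $1$, and elsewhere it steps down with probability $\frac34$ and up otherwise.

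This walk has uniformly geometric tails, so it stays below $\nu^{-1/3}$ over the stated horizon, except with negligible probability. It also satisfies $\mathbb E[n_{i+1}^2-n_i^2\mid n_i]=1-n_i$. Thus $n_i-1$ is the sum of the telescoping term $n_i^2-n_{i+1}^2$ and a martingale difference bounded by $4n_i$.

The telescoping terms contribute $O(\nu^{1/3})$ to $\phi_i-\bar\phi$. By Azuma's inequality, the stopped martingale terms contribute more than $10^{-3}$ with probability at most $2\exp(-c\nu^{-1/3})$. A union bound shows that $\phi_i$ stays within $2\cdot10^{-3}$ of $\bar\phi$ over the horizon, again except with negligible probability.

Now

$$J(w)-J(w^\star)=\mu\big(-\tfrac14z+\tfrac34\max\{z,0\}\big)+O\big(\mu^2(1+z^2)\big).$$

For even $i$, the integer $n_{i-1}$ is odd, so $z_{i-1}<0$ and $\mathbb En_i=\mathbb En_{i-1}-\frac12$. The walk has period two and stationary mass $\frac13$ at zero, so $\mathbb P(n_i=0)\to\frac23$ along even times. The left side of (21) is therefore $\mu(-\frac1{16}+\frac12\bar\phi)$, up to an error smaller than $\mu/100$. Since $\bar\phi\ge\frac14$, the claim follows. $\square$

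**Example 6 (Image denoising problem).** The experiment in [1] reuses one noisy image at every iteration. All laws in (8) are then point masses. For almost every noisy image, the iterates converge exponentially to one of finitely many cycles. In this noise-free case, Theorem 1 reduces to a periodicity statement of the kind proved in [13]–[15]. $\square$

**Example 7 (Mini-batches and networks).** A mini-batch version of (4) again has the form (2). So does a diffusion network in which each agent performs (4) and then combines the results of its neighbors with doubly stochastic weights. The linear part has norm $\lambda$, and a product of balls is invariant. Theorem 1 applies to both algorithms for every $\nu\in(0,1)$ and almost every $\rho$. $\square$

## Appendix A: Steering Two Runs Together

Let $a\ne b$ and $\|b\|\le\|a\|$, and consider two generalized runs in the ball of radius $\bar a$. If $\rho>\|a\|^2$, repeating $a$ suffices. Otherwise put

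$$\tau=\rho/\|a\|^2\in(0,1),\qquad \chi=a^{\mathsf T}b/\|a\|^2\in[-1,1).$$

Excluding countably many $\rho$, assume that $\tau$ is irrational and that $\chi-l\tau\notin\mathbb Z$ for all $l\ge1$.

Since $b^{\mathsf T}(\tau a)=\chi\rho<\rho$, there is $r_0>0$ such that $b^{\mathsf T}u<\rho$ on the closed ball $U$ of radius $2r_0$ about $\tau a$. In the coordinate $z=(a^{\mathsf T}u-\rho)/(\nu\|a\|^2)$, the two samples act as follows, the second one for $u\in U$:

$$a:\ z\mapsto\lambda z-\tau+\mathbb I[z\le0],\qquad b:\ z\mapsto\lambda z-\tau+\chi.$$

Under $a$, the interval $I_0=[-\tau,1-\tau]$ is invariant, however ties are resolved. A point outside it moves toward it by at least $\min\{\tau,1-\tau\}$ per step and cannot jump over it. Hence there is $T\ge1$, independent of small $\nu$, such that $T/\nu$ uses of $a$ give $z\in I_0$ and $\|u-\tau a\|\le r_0$. Write $\omega=z-z'$.

*Step 1: Repeating $a$ almost preserves the gap.* Fix $\eta\in(0,\frac1{12})$ and suppose that $|\omega|\le\frac23$. We show that, for small $\nu$, we can use $a$ at least $T/\nu$ times and finish with $|\omega|$ increased by at most $\eta$.

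Define $\psi$ by $\psi_0=\omega_0$ and $\psi_{i+1}=\psi_i-\nu\omega_i$, so that $\omega-\psi$ is always an integer. While neither run is in $I_0$, they lie on the same side of it, and $\omega=\psi$ contracts. Once one enters, the other follows within a bounded number of steps, which changes $\psi$ by $O(\nu)$.

From then on $|\omega|\le1$. As long as $|\psi|\le\frac34$,

$$|\psi_{i+1}|\le\lambda|\psi_i|+\nu\,\mathbb I[\omega_i\ne\psi_i].\tag{22}$$

Moreover, $\omega_i\ne\psi_i$ only if the arc from $z_i'$ to $z_i'+\psi_i$ in $\mathbb R/\mathbb Z$ contains $-\tau$.

Put $\eta'=\eta/(2T)$. Since $\tau$ is irrational, there is $N$ such that any $N$ consecutive points of an orbit of the rotation by $-\tau$ visit any arc of length $\ell$ at most $(\ell+\eta')N$ times. Over $N$ steps, $z'$ deviates from such an orbit by at most $N\nu$, and $\psi$ varies by at most $N\nu$. The indicator in (22) thus equals one at most $(|\psi|+\eta'+4N\nu)N$ times in these steps.

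Consequently, $|\psi|$ grows by at most $\nu N(\eta'+5N\nu)$ in $N$ steps. Over $T/\nu+O(N)$ steps it grows by at most $\eta/2+O(\nu)\le\eta$, and in particular it stays below $\frac34$. The same count shows that any $N$ consecutive steps include one with $\omega=\psi$. We stop at the first such step after time $T/\nu$.

For an arbitrary initial pair, first bring both runs into $I_0$. Apply the same argument with $\psi_0\equiv\omega_0\pmod 1$ and $|\psi_0|\le\frac12$. This produces $|\omega|\le\frac23$.

*Step 2: Repeating $b$ shrinks the gap.* An update moves $u$ by at most $2\bar a\nu$. After Step 1, we can therefore use $b$ for $\lfloor r_0/(2\bar a\nu)\rfloor$ steps without either run leaving $U$. This multiplies $\omega$ by a factor at most $\kappa_0<1$, with $\kappa_0$ independent of small $\nu$.

Given $\epsilon_0\in(0,\frac14)$, choose $\eta<(1-\kappa_0)\epsilon_0$ and alternate the two steps. We eventually complete Step 1 with $|\omega|\le\epsilon_0$.

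*Step 3: Avoiding the kink.* From now on, use $b$ when $|z|\le2\epsilon_0$ and use $a$ otherwise. As long as the runs stay in $U$, they take the same branches, $\omega$ contracts, and $|z|\le3$. They also keep a fixed distance from the kink of each sample used. It remains to show that they stay in $U$.

Fix an integer $N_1>4\|b\|/r_0$. After one use of $b$ and $l-1$ uses of $a$, the coordinate $z$ is congruent to $\chi-l\tau$ modulo one, up to an error $2\epsilon_0+3l\nu$. For small $\epsilon_0$ and $\nu$, successive uses of $b$ are therefore more than $N_1$ steps apart. The component of either run orthogonal to $a$ then has norm at most

$$r_0+\frac{\nu\|b\|}{1-\lambda^{N_1}}\le r_0+\frac{2\|b\|}{N_1}<\frac32r_0.$$

The component along $a$ is within $O(\nu)$ of $\tau a$. Both runs thus remain in $U$.

The constants are chosen in the order $r_0,T,\kappa_0,N_1,\epsilon_0,\eta,N,\nu_0$. They depend only on $a$, $b$, $\bar a$, and $\rho$. $\blacksquare$

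## Appendix B: Derivation of Bound (19)

By (18), both runs satisfy $|z_i|\le2R$ for $i\le K$ outside an event of negligible probability. The contribution of that event to first moments is also negligible. Call the class of $z$ in $\mathbb R^m/\mathbb Z^m$ its *phase*.

*Step 1: The phase becomes uniform.* By (16), the phase of $z_L$ is the position of a random walk on the torus, plus the correction $-\nu\sum_{i<L}z_i=O(\nu LR)$. The increments of the walk are $v_j\mathbb I[j\in V]-\rho G^{-1}\mathbf 1$, whichever branches are taken.

By Assumption 3(iii), the $\ell$-th Fourier coefficient of one increment has modulus at most $1-c\|\ell\|^{-2\zeta}$. After $L$ steps, all coefficients with $0<\|\ell\|_\infty\le\nu^{-9/4}$ are at most $\exp(-c\nu^{-\zeta/2})$ in modulus.

Convolution with the product Fejér kernel of order $\lfloor\nu^{-9/4}\rfloor$ thus makes the law of the walk uniform, up to negligible total variation. It moves mass by $O(\nu^{9/4}\log\nu^{-1})$ on average. So the law of the walk is within $\nu^2$ of uniform in $W_1$.

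By Markov's inequality, we can construct a vector $y_0$ with exactly uniform phase such that $\|y_0-z_L\|\le\sqrt m$ always, and

$$\|y_0-z_L\|\le C\nu LR$$

outside an event of probability $2\nu$. Construct $y_0'$ in the same way for the second run. Glue the two couplings along their uniform phases, so that $y_0-y_0'\in\mathbb Z^m$.

*Step 2: Removing the contraction.* For the next $R^2$ steps, drive all four processes by the same fresh samples. Let $y$ and $y'$ follow (16) with $\lambda=1$. The phase of $y_k$ remains uniform, so $y_k$ has a density bounded by one.

While $y_k$ and $z_{L+k}$ take the same branches, they remain within $C\nu LR^3$ of each other. They can first take different branches only if $y_k$ lies within this distance of a hyperplane $(Gy)_j=0$ and inside a ball of radius $O(R)$. This set has volume $O(\nu LR^{m+2})$. Summing over $k$, we find that

$$\|y_{R^2}-z_K\|\le C\nu LR^3$$

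outside an event of probability $\nu LR^C$. The same holds for the second run.

*Step 3: Merging.* The vector $n=y-y'$ stays in $\mathbb Z^m$. If $n\ne0$, then $n^{\mathsf T}Gn>0$, so $n_j(Gn)_j>0$ for some $j\in E$. Exchanging the runs if necessary, take both factors positive.

A sample $l\in V$ leaves $n$ unchanged and adds $a_j^{\mathsf T}a_l-\rho$ to $(Gy)_j$. By Assumption 3(ii), the nonnegative integer combinations of these numbers are dense in $\mathbb R$. Some finite sequence of samples therefore produces

$$(Gy')_j<0<(Gy)_j.$$

Drawing sample $j$ then decreases $\|n\|_1$ by one. Repeating this merges $y$ and $y'$, and the number of samples needed is bounded on bounded sets of $(y,y')$.

Thus, from any bounded set, the pair merges within a fixed time with probability bounded below. By (18), the function $e^{c_1|y|}+e^{c_1|y'|}$ satisfies a geometric drift condition. The standard return-time estimate under these two conditions [23, Ch. 15] gives

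$$\mathbb P(y_k\ne y_k'\mid y_0,y_0')\le Ce^{-ck}\big(e^{c_1|y_0|}+e^{c_1|y_0'|}\big).$$

For $k=R^2$ and $|y_0|,|y_0'|=O(R)$, this is negligible.

We have coupled the runs so that $\|z_K-z_K'\|\le C\nu LR^3$ outside an event of probability $\nu LR^C$. On that event the distance is $O(R)$, apart from the negligible contribution noted at the start. Taking expectations proves (19). $\blacksquare$

## References

[1] B. Ying and A. H. Sayed, "Performance limits of stochastic sub-gradient learning, Part I: Single agent case," arXiv:1511.07902.

[2] A. H. Sayed, "Adaptation, learning, and optimization over networks," *Found. Trends Mach. Learn.*, vol. 7, 2014.

[3] A. Dieuleveut, A. Durmus, and F. Bach, "Bridging the gap between constant step size stochastic gradient descent and Markov chains," *Ann. Statist.*, vol. 48, 2020.

[4] D. Shirokoff and P. Zaleski, "Convergence of Markov chains for constant step-size stochastic gradient descent with separable functions," arXiv:2409.12243.

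[5] J. Zhang, C. Mao, and D. Mukherjee, "Scaling limits of constant-stepsize SGD at flat minima," arXiv:2607.16384.

[6] Y. Zhang, D. Huo, Y. Chen, and Q. Xie, "Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA," arXiv:2404.06023.

[7] P. Bianchi, W. Hachem, and S. Schechtman, "Convergence of constant step stochastic gradient descent for non-smooth non-convex functions," arXiv:2005.08513.

[8] I. Merad and S. Gaïffas, "Convergence and concentration properties of constant step-size SGD through Markov chains," arXiv:2306.11497.

[9] Z. Wei, J. Li, L. Chen, and W. B. Wu, "Online inference for quantiles by constant learning-rate stochastic gradient descent," preprint, 2025.

[10] G. Beretta, T. Cesari, R. Colomboni, and A. Paudice, "Sharp last-iterate bounds for the stochastic subgradient method," arXiv:2611.27922.

[11] R. Bassily, V. Feldman, C. Guzmán, and K. Talwar, "Stability of stochastic gradient descent on nonsmooth convex losses," in *Proc. NeurIPS*, 2020.

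[12] J. Buzzi, "Piecewise isometries have zero topological entropy," *Ergodic Theory Dynam. Systems*, vol. 21, 2001.

[13] A. Nogueira, B. Pires, and R. A. Rosales, "Topological dynamics of piecewise λ-affine maps," *Ergodic Theory Dynam. Systems*, vol. 38, 2018.

[14] B. Chazelle, "Diffusive influence systems," *SIAM J. Comput.*, vol. 44, 2015.

[15] J. P. Gaivão and B. Pires, "Multi-dimensional piecewise contractions are asymptotically periodic," preprint, 2024.

[16] W. Doeblin and R. Fortet, "Sur des chaînes à liaisons complètes," *Bull. Soc. Math. France*, vol. 65, 1937.

[17] L.-S. Young, "Statistical properties of dynamical systems with some hyperbolicity," *Ann. of Math.*, vol. 147, 1998.

[18] M. Hairer, J. C. Mattingly, and M. Scheutzow, "Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations," *Probab. Theory Related Fields*, vol. 149, 2011.

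[19] O. Feely and L. O. Chua, "The effect of integrator leak in Σ-Δ modulation," *IEEE Trans. Circuits Syst.*, vol. 38, 1991.

[20] R. M. Dudley, "Central limit theorems for empirical measures," *Ann. Probab.*, vol. 6, 1978.

[21] H. Hennion, "Sur un théorème spectral et son application aux noyaux lipchitziens," *Proc. Amer. Math. Soc.*, vol. 118, 1993.

[22] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, 1982.

[23] S. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press, 2009.
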